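# Periodic Switching Can Make Quantum Consensus Slower than Synchronization by a Factor of Order $n/\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare two asymptotic exponential rates of an $n$-qubit network driven only by swapping operators along an undirected graph that switches with period $T$. The reduced states synchronize at a rate $\gamma_s$, and the joint state reaches a symmetric-state consensus at a rate $\gamma_c$. On a fixed graph the two rates are equal, by Aldous' spectral gap theorem. For every large $n$, we construct a periodic signal with unit edge weights for which $\log 2<\gamma_sT<1$ while $\gamma_cT=O(\log n/n)$. We then prove that every periodic signal, with arbitrary positive weights, satisfies $\gamma_c\ge c\,(\log n/n)\min\{\gamma_s,1/T\}$ for an absolute constant $c>0$. Among periodic signals with $0<\gamma_sT\le1$, the worst-case ratio $\gamma_s/\gamma_c$ therefore has order exactly $n/\log n$.

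## 1 Introduction

A network of quantum nodes can agree in more than one sense. Its nodes may hold the same reduced state, or its joint state may be invariant under all permutations of the nodes. The second requirement is stronger, because it also constrains the correlations. These notions were organized by Mazzarella *et al.* [2], who showed that gossip iterations built from swapping operators achieve both.

Shi *et al.* [1] described the continuous-time process by a master equation and identified it with classical consensus on an induced graph with $4^n$ nodes. For switching interactions, they proved that uniform joint connectivity is necessary and sufficient for exponential quantum consensus, and they deduced synchronization from consensus [1, Theorems 5 and 6]. This connectivity condition is the one that governs classical consensus on the original $n$ nodes. It is natural to ask whether the correspondence extends to the convergence rates, so that an $n$-dimensional calculation could replace a $4^n$-dimensional one.

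For fixed graphs it does. Caputo *et al.* [3] proved Aldous' conjecture that the interchange process and the random walk have the same spectral gap, and Jafarizadeh [4] used this to optimize the rate of quantum consensus. For directed interactions generated by longer cycles, the two notions can behave differently [5, 6]. The closest separation we know in the literature for undirected swaps is due to Shi, Li, Johansson and Johansson [7]. They showed that gossiping on $2^m\ge4$ qubits can synchronize the reduced states in finitely many steps, although it never symmetrizes all initial states in finitely many steps. That result does not say how slow symmetrization can be in a large network.

We determine the order of the worst possible loss under periodic switching. Our contributions are as follows.

- For every large $n$, we construct a periodic signal under which the synchronization error is asymptotically at least halved in each period, while the consensus error can need order $n/\log n$ periods per halving. The slow mode is visible in two-qubit correlations.
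- We show that the example is optimal up to a constant. For every periodic signal, the consensus rate is at least a constant times $\log n/n$ times the synchronization rate, where the latter is capped at one per period.

The construction borrows an idea of Mehta and Schulman [8], who concealed a long one-way chain in a doubly stochastic matrix whose nontrivial eigenvalues vanish, and observed that these eigenvalues are very sensitive to perturbation. We realize such a chain by undirected switching, and show that the interaction between two particles supplies the perturbation. The converse uses two ideas from Morris's work on card shuffling: conditioning on the paths of other cards [9] (see also [11]), and exploiting collisions between cards [10]. Stronger estimates are known for the particular schedule of the Thorp shuffle [12], but we need estimates for arbitrary schedules.

Section 2 collects preliminaries, and Section 3 defines the model and the rates. Section 4 presents the example, and Section 5 shows that it is optimal. Section 6 concludes. The longer proofs are in the appendices.

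## 2 Preliminaries

### 2.1 Notation

We write $r(A)$ for the spectral radius of a matrix, $\|A\|$ for its Euclidean operator norm, and $|A|$ for the matrix of absolute values of its entries. The all-one vector is $\mathbf 1$. Logarithms are natural, and the constants in $O(\cdot)$ are absolute. If $f$ is a function on unordered pairs, $f(ij)$ means $f(\{i,j\})$.

### 2.2 Representations of the Permutation Group

Let $\mathbf P$ be the permutation group of $\mathsf V=\{1,\dots,n\}$, and let $\pi_{jk}$ exchange $j$ and $k$. The irreducible unitary representations $\mathcal V_\lambda$ are indexed by the partitions $\lambda=(\lambda_1,\lambda_2,\dots)$ of $n$, with $(n)$ the trivial one. For an element $\Phi$ of the group algebra, $\Phi_\lambda$ denotes its action on $\mathcal V_\lambda$. We use three standard facts [13, 14].

**(R1)** $\mathcal V_{(n-1,1)}$ is the space of functions on $\mathsf V$ modulo the space $\mathcal N_1$ of constants. For $n\ge4$, $\mathcal V_{(n-2,2)}$ is the space of functions on two-element subsets modulo the space $\mathcal N_2$ of functions $f(ij)=u_i+u_j$.

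**(R2)** $\mathcal V_\lambda$ occurs in the space of functions on ordered $k$-tuples of distinct nodes if and only if $\lambda_1\ge n-k$.

**(R3)** $\sum_{i<j}\pi_{ij}$ acts on $\mathcal V_\lambda$ as the scalar $\sum_u\sum_{v=1}^{\lambda_u}(v-u)$.

The scalar in (R3) is at most $n(\lambda_1-1)/2$. Hence
$$
\sum_{i<j}(1-\pi_{ij})\ \ge\ \frac{n(n-\lambda_1)}2\qquad\text{on }\mathcal V_\lambda. \tag{1}
$$

## 3 Periodic Quantum Consensus Master Equations

### 3.1 Dynamics

Let $U_\pi$ be the unitary operator that moves the content of each qubit $j$ to qubit $\pi(j)$, and put $U_{jk}=U_{\pi_{jk}}$. The quantum consensus master equation of [1] is
$$
\frac{d\rho}{dt}=\sum_{\{j,k\}\in\mathsf E_{\sigma(t)}}\alpha_{jk}\big(U_{jk}\rho U_{jk}^\dagger-\rho\big),\qquad \alpha_{jk}>0. \tag{2}
$$
The signal $\sigma$ is called *$T$-periodic* if it repeatedly runs through edge sets $\mathsf E_1,\dots,\mathsf E_q$ for positive durations $t_1,\dots,t_q$ with sum $T$. Such a signal has a positive dwell time, as required in [1]. Its *period map* is the group algebra element
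$$
\Phi=e^{-t_qL_q}\cdots e^{-t_1L_1},\qquad L_i=\sum_{\{j,k\}\in\mathsf E_i}\alpha_{jk}(1-\pi_{jk}).
$$

### 3.2 Objectives

Let $\mathscr P_*(\rho)=\frac1{n!}\sum_{\pi}U_\pi\rho U_\pi^\dagger$ be the quantum average, and let $\rho^j$ be the reduced state of qubit $j$.

**Definition 1.** (i) The *consensus rate* $\gamma_c$ is the supremum of the $\gamma\ge0$ such that $e^{\gamma t}\|\rho(t)-\mathscr P_*(\rho(0))\|$ is bounded for every initial density operator.

(ii) The *synchronization rate* $\gamma_s$ is defined in the same way from $\max_{j,k}\|\rho^j(t)-\rho^k(t)\|$.

These are the best exponents in Definitions 1(iii) and 2(ii) of [1]. We always have $\gamma_c\le\gamma_s$, and [3] gives equality for a fixed graph. The following lemma is proved in Appendix A.

**Lemma 1.** *For every $T$-periodic signal,*
$$
e^{-\gamma_sT}=r\big(\Phi_{(n-1,1)}\big),\qquad e^{-\gamma_cT}\le\max_{\lambda\ne(n)}r(\Phi_\lambda).
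$$
*If $n\ge4$, then also $e^{-\gamma_cT}\ge r\big(\Phi_{(n-2,2)}\big)$.*

## 4 Fast Synchronization with Slow Consensus

In this section, we define the signal and reduce its analysis to the motion of one particle and of two particles.

### 4.1 The Switching Signal

Let $\delta\in(0,1/11]$ be a small absolute constant, to be fixed in Appendix D. Put $N=\lfloor\delta n\rfloor$ and $M=n-N$, and assume $N\ge4$. We split the qubits into a *conveyor* $\mathsf C=\{1,\dots,N\}$ and a *reservoir* $\mathsf R=\mathsf V\setminus\mathsf C$. One qubit $h\in\mathsf R$ is called the *hub*. Set
$$
\theta=1-\frac1M,\qquad a=\frac1{N+1}\log\frac{n}{M-1},\qquad b=\frac1N\Big(\log\frac1\theta-a\Big). \tag{3}
$$
Both $a$ and $b$ are positive, since $\big(1+\frac1{M-1}\big)^{N+1}>\frac n{M-1}>1$.

All edge weights equal one. Given $\tau>0$, one period consists of the following steps.

1. For $j=1,\dots,N$ in this order, activate the single edge $\{h,j\}$ for time $\tau$.
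2. Activate the star $\{\{h,j\}:j\in\mathsf C\}$ for time $a$.
3. Activate the complete graph on $\mathsf C$ for time $b$.
4. Activate the complete graph on $\mathsf R$ for time $\tau$.

The union of these graphs is connected, so consensus is exponential by [1, Theorem 5]. Our main result shows that it is much slower than synchronization.

**Theorem 1.** *There are absolute constants $\delta$, $C_*$ and $n_0$ such that, for every $n\ge n_0$ and all sufficiently large $\tau$ (depending on $n$), this signal satisfies*
$$
\log2<\gamma_sT<1\qquad\text{and}\qquad\gamma_cT\le C_*\frac{\log n}{n}.
$$

### 4.2 Eliminating the Reservoir

Let $L_\star$ and $L_{\mathsf C}$ be the Laplacians of steps 2 and 3 in the group algebra. They commute, because $L_\star$ commutes with every permutation of $\mathsf C$. As $\tau\to\infty$, the period map tends to
$$
\Phi^\infty=\Pi\,e^{-aL_\star-bL_{\mathsf C}}\,S,\qquad S=\frac{1+\pi_{hN}}2\cdots\frac{1+\pi_{h1}}2,
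$$
where $\Pi$ is the average of all permutations of $\mathsf R$. We call $S$ the *sweep* and its factors *gates*.

For $k\in\{1,2\}$, let $\mathcal X_k$ and $\mathcal X_k^+$ be the spaces of functions on $k$-element subsets of $\mathsf C$ and of $\mathsf C\cup\{h\}$, respectively. Let $J:\mathcal X_k\to\mathcal X_k^+$ be extension by zero, so that $J^{\mathsf T}$ is restriction. Define
$$
\Psi_k=\frac{M-k+L_\star}{M}\,e^{-aL_\star-bL_{\mathsf C}}\ \text{ on }\mathcal X_k^+,\qquad Q_k=J^{\mathsf T}\Psi_kSJ\ \text{ on }\mathcal X_k.
$$
The next lemma is proved in Appendix B.

**Lemma 2.** *For $k=1,2$, we have $r\big(\Phi^\infty_{(n-k,k)}\big)=r(Q_k)$.*

### 4.3 One Particle

We view each gate as exchanging the contents of its two nodes with probability $1/2$. During a sweep, a particle at $j\in\mathsf C$ either stays there or enters the hub, which then drops it at each later node with probability $1/2$. It therefore advances by a distance $d$ with law
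$$
\mathbb P(d=s)=2^{-s-1},\qquad s=0,1,2,\dots, \tag{4}
$$
where $j+d>N$ means that it ends the sweep at $h$. This law has mean $1$ and variance $2$.

**Lemma 3.** $r(Q_1)=\theta/2$.

*Proof.* The space $\mathcal X_1^+$ is spanned by the constants, the function equal to $1$ on $\mathsf C$ and $-N$ at $h$, and the zero-sum functions supported on $\mathsf C$. On these, $(L_{\mathsf C},L_\star)$ has eigenvalues $(0,0)$, $(0,N+1)$ and $(N,1)$. By (3), the corresponding eigenvalues of $\Psi_1$ are
$$
\frac{M-1}M,\qquad\frac nM\cdot\frac{M-1}n,\qquad e^{-a-bN}.
$$
All three equal $\theta$. Thus $Q_1=\theta J^{\mathsf T}SJ$, which by (4) is triangular with diagonal entries $\theta/2$. $\square$

### 4.4 Two Particles

For two particles the cancellation in Lemma 3 is incomplete. The following lemma, proved in Appendix C, describes what remains. All summation indices in it lie in $\mathsf C$.

**Lemma 4.** *For $f\in\mathcal X_2^+$ and $\{i,j\}\subset\mathsf C$,*
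$$
\begin{aligned}
\theta^{-2}(\Psi_2f)(ij)={}&c_0f(ij)-\beta\big(f(hi)+f(hj)\big)+c_1\Big(\sum_{l\ne i}f(il)+\sum_{l\ne j}f(jl)\Big)\\
&+c_2\sum_lf(hl)+c_3\sum_{l<l'}f(ll'),
\end{aligned} \tag{5}
$$
*where $1\le c_0\le1+O(M^{-2})$ and*
$$
\beta=M^{-2}+O(NM^{-3}),\qquad c_1,c_2=O(M^{-3}),\qquad c_3=O(N^{-1}M^{-3}).
$$

The term with coefficient $\beta$ feeds a particle that has left the conveyor back to its other nodes. Appendix D shows that this changes the spectrum drastically.

**Lemma 5.** *If $\delta$ is a sufficiently small absolute constant and $n$ is sufficiently large, then $r(Q_2)>\theta^2n^{-25/N}$.*

*Proof of Theorem 1.* For large $n$, we have $1/e<\theta/2<1/2$ and $\theta^2n^{-25/N}\ge e^{-C_*\log n/n}$ with $C_*=30/\delta$. By Lemmas 2, 3 and 5 and the continuity of the spectral radius, all sufficiently large $\tau$ give
$$
1/e<r\big(\Phi_{(n-1,1)}\big)<1/2,\qquad r\big(\Phi_{(n-2,2)}\big)>e^{-C_*\log n/n}.
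$$
Lemma 1 completes the proof. $\square$

### 4.5 Discussions

A particle needs about $N$ periods to cross the conveyor. Since it never moves backward, this long transient does not appear in the eigenvalues of $Q_1$. The finite reservoir would normally close a feedback loop, and steps 2 and 3 are tuned to cancel that loop exactly. However, the factor $M-k+L_\star$ that must be cancelled depends on the number $k$ of particles. For $k=2$, a polynomially small feedback survives with a delay of order $n$. This is the source of the spectral radius $n^{-O(1/n)}$.

**Remark 1.** The slow mode lies in a single component of the diagonal induced graph of [1], formed by the basis states with exactly two ones. It is therefore excited by some product state. The entry indexed by $\{i,j\}$ in this component is the probability that qubits $i$ and $j$ both read one, so two-qubit measurements detect the mode.

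## 5 Optimality of the Separation

In this section, we show that no periodic signal gives a separation of larger order.

### 5.1 A Lower Bound on the Consensus Rate

**Theorem 2.** *There is an absolute constant $c_*>0$ such that, for all $n\ge2$, all positive weights and every $T$-periodic signal,*
$$
\gamma_c\ \ge\ c_*\,\frac{\log n}{n}\,\min\Big\{\gamma_s,\frac1T\Big\}.
$$

Together, Theorems 1 and 2 give the following.

**Theorem 3.** *Consider the system (2) with arbitrary positive weights and periodic signals. As $n\to\infty$:*

*(i) the supremum of $\gamma_s/\gamma_c$ subject to $0<\gamma_sT\le1$ is $\Theta(n/\log n)$;*

*(ii) the infimum of $\gamma_cT$ subject to $\gamma_sT\ge\log2$ is $\Theta(\log n/n)$.*

### 5.2 From One Particle to All Representations

Call $\Theta$ a *lazy product* if
$$
\Theta=(1-p_\ell+p_\ell\pi_{e_\ell})\cdots(1-p_1+p_1\pi_{e_1}),\qquad 0<p_t\le\tfrac12,
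$$
for some edges $e_1,\dots,e_\ell$. Let $A$ be its doubly stochastic matrix on $\mathbb C^{\mathsf V}$, and put $K=A^{\mathsf T}A$. The condition
$$
K_{ij}\ge\frac1n-\frac1{n^2}\qquad\text{for all }i,j \tag{6}
$$
expresses that a single particle has mixed. The next two lemmas, proved in Appendices E and F, are effective for small and for large $k$, respectively.

**Lemma 6.** *If a lazy product satisfies (6) and $k=n-\lambda_1\ge1$, then $\|\Theta_\lambda\|^2\le k/n$.*

**Lemma 7.** *Under the same assumptions, $\|\Theta_\lambda\|^2\le408/k$.*

Thus (6) forces a contraction by $O(n^{-1/4})$ in every nontrivial irreducible representation. Appendix G shows that (6) holds after $O(n/\min\{\gamma_sT,1\})$ periods and deduces Theorem 2.

### 5.3 Discussions

**Remark 2.** The cap $1/T$ cannot be deleted from Theorem 2. This is shown by a continuous-time version of the four-node schedule in [7]. Alternate the matchings $\{12,34\}$ and $\{13,24\}$, with unit weights and duration $\tau$ each. The nontrivial one-particle eigenvalues are $e^{-2\tau},e^{-2\tau},e^{-4\tau}$, so $\gamma_s=1$. On $\mathcal V_{(2,2)}$, the period map tends to a product of two rank-one projections with trace $1/4$. Hence $\gamma_cT$ stays bounded, and $\gamma_c\to0$ as $\tau\to\infty$.

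**Remark 3.** The proof of Theorem 2 treats every nontrivial partition. It therefore applies, with the same constant, to nodes of any common finite dimension.

## 6 Conclusions

We have determined how far the correspondence between classical and quantum consensus extends to asymptotic rates under periodic switching. The equality that holds on fixed graphs can fail by a factor of order $n/\log n$, and no larger order is possible when $0<\gamma_sT\le1$. A switching signal designed from the eigenvalues of its $n\times n$ period matrix may therefore symmetrize far more slowly than those eigenvalues suggest. Two particles reveal the slowdown in our example. We leave open whether one and two particles together determine $\min\{\gamma_c,1/T\}$ up to a constant for every periodic signal.

## Appendices

### Appendix A. Proof of Lemma 1

Taking partial traces in (2) gives
$$
\dot\rho^j=\sum_{k:\{j,k\}\in\mathsf E_{\sigma(t)}}\alpha_{jk}(\rho^k-\rho^j).
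$$
Each matrix entry of the reduced states thus follows classical consensus, whose period matrix is the action of $\Phi$ on $\mathbb C^{\mathsf V}$. The basis states with a single one produce a spanning set of initial vectors. The flow is a contraction between multiples of $T$, so (R1) gives the first identity.

Conjugation by $U_\pi$ is a unitary representation for the Hilbert–Schmidt inner product, and $\mathscr P_*$ is the projection onto its invariant vectors. Density operators span all matrices. Hence $e^{-\gamma_cT}$ is the maximum of $r(\Phi_\lambda)$ over the nontrivial $\lambda$ occurring in this representation. The diagonal basis matrices with exactly two ones are permuted like two-element subsets, so $(n-2,2)$ occurs when $n\ge4$. $\square$

### Appendix B. Proof of Lemma 2

Regard $\mathcal X_k\subset\mathcal X_k^+$ as spaces of functions on $k$-element subsets of $\mathsf V$, extended by zero. The operators $S$, $L_\star$ and $L_{\mathsf C}$ preserve $\mathcal X_k^+$.

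Every function invariant under the permutations of $\mathsf R$ is congruent modulo $\mathcal N_k$ to exactly one element of $\mathcal X_k$. For $k=1$, subtract its value on $\mathsf R$. For $k=2$, let $y$ be its value on pairs inside $\mathsf R$, and let $y_i$ be its value on pairs joining $i\in\mathsf C$ to $\mathsf R$. Subtract the element of $\mathcal N_2$ given by $u=y/2$ on $\mathsf R$ and $u_i=y_i-y/2$ on $\mathsf C$. This choice is forced because $M\ge3$.

For $f\in\mathcal X_k^+$, the representative of $\Pi f$ is therefore
$$
f(i)-\frac{f(h)}M\quad(k=1),\qquad f(ij)-\frac{f(hi)+f(hj)}M\quad(k=2).
$$
Since $(L_\star f)(i)=f(i)-f(h)$ and $(L_\star f)(ij)=2f(ij)-f(hi)-f(hj)$, both expressions equal $M^{-1}J^{\mathsf T}(M-k+L_\star)f$.

Thus $\mathcal X_k$ embeds in the quotient $\mathcal V_{(n-k,k)}$ as a subspace containing the range of $\Phi^\infty$, and $\Phi^\infty$ acts on it as $Q_k$. The two operators have the same nonzero eigenvalues. $\square$

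### Appendix C. Proof of Lemma 4

The operator $\Psi_2$ commutes with the permutations of $\mathsf C$. The stabilizer of $\{i,j\}$ has five orbits on the pairs in $\mathsf C\cup\{h\}$, represented by $ij$, $hi$, $il$, $hl$ and $ll'$ with $l,l'\notin\{i,j\}$. Hence (5) holds for some coefficients.

To find them, we use five joint eigenfunctions of $L_{\mathsf C}$ and $L_\star$. Let $u\ne0$ be a zero-sum function on $\mathsf C$. Let $v\ne0$ be an element of $\mathcal X_2$ with $\sum_{l\ne i}v(il)=0$ for all $i$, which exists as $N\ge4$. Note that $(L_\star f)(hi)=\sum_{l\ne i}(f(hi)-f(il))$. Direct substitution and (3) give the following table.

| $f(ij)$ | $f(hi)$ | $L_{\mathsf C}$ | $L_\star$ | eigenvalue of $\theta^{-2}\Psi_2$ |
|---|---|---|---|---|
| $v(ij)$ | $0$ | $2N-2$ | $2$ | $\phi_1=e^{2b}$ |
| $u_i+u_j$ | $u_i$ | $N$ | $1$ | $\phi_2=1$ |
| $u_i+u_j$ | $-(N-2)u_i$ | $N$ | $N$ | $\phi_3=(1-2/n)e^{2a}$ |
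| $1$ | $1$ | $0$ | $0$ | $\phi_4=1-(M-1)^{-2}$ |
| $1$ | $-(N-1)/2$ | $0$ | $N+1$ | $\phi_5=1+\frac{N}{n(M-1)}$ |

Inserting these functions in (5), we obtain
$$
\begin{aligned}
c_0&=\phi_1,\\
c_0-\beta+(N-2)c_1&=1,\\
c_0+(N-2)\beta+(N-2)c_1&=\phi_3,\\
c_0-2\beta+2(N-1)c_1+Nc_2+\tbinom N2c_3&=\phi_4,\\
c_0+(N-1)\beta+2(N-1)c_1-\tbinom N2c_2+\tbinom N2c_3&=\phi_5.
\end{aligned}
$$
Since $N\le M/10$, Taylor expansion of (3) gives
$$
a=\frac1M-\frac{N-1}{2M^2}+O\Big(\frac{N^2}{M^3}\Big),\qquad b=\frac1{2M^2}+O\Big(\frac N{M^3}\Big).
$$
Consequently,
$$
\begin{aligned}
\phi_1&=1+M^{-2}+O(NM^{-3}),&\phi_3&=1+(N-1)M^{-2}+O(N^2M^{-3}),\\
\phi_4&=1-M^{-2}+O(M^{-3}),&\phi_5&=1+NM^{-2}+O(N^2M^{-3}).
\end{aligned}
$$
The first equation gives the bounds on $c_0$, as $b>0$. The third minus the second gives $(N-1)\beta=\phi_3-1$, and hence the estimate of $\beta$. The second then gives $(N-2)c_1=O(NM^{-3})$. The fifth minus the fourth gives
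$$
\tbinom{N+1}2c_2=(N+1)\beta-(\phi_5-\phi_4)=O(N^2M^{-3}).
$$
Finally, $\phi_4-c_0+2\beta=O(NM^{-3})$, so the fourth equation gives $\binom N2c_3=O(NM^{-3})$. $\square$

### Appendix D. Proof of Lemma 5

By Lemma 4, we can write
$$
\widetilde Q:=\frac{Q_2}{c_0\theta^2}=W+D,\qquad W=J^{\mathsf T}SJ,\qquad D=-\frac\beta{c_0}F+E.
$$
Here $(Ff)(ij)=(SJf)(hi)+(SJf)(hj)$, and $E$ collects the terms with $c_1,c_2,c_3$. The matrices $W$ and $F$ are nonnegative. We will show that the traces of high powers of $\widetilde Q$ cannot all be small. Put $m_0=\lceil N/5\rceil$.

*Step 1: occupation bounds.* Start two particles at a pair $x\subset\mathsf C$ and apply independent sweeps. Let $x_t$ be the occupied pair after sweep $t$, and let $\zeta$ be the first $t$ with $h\in x_t$. Then
$$
(SJW^{t-1})(y,x)=\mathbb P_x(\zeta\ge t,\ x_t=y).
$$
Each particle separately moves according to (4). The sum of their positions increases unless both stay put, which has probability $1/4$. Hence $W$ is triangular in a suitable order, and
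$$
\operatorname{tr}W^m=\tbinom N2\,4^{-m}. \tag{7}
$$

Let $R=\sum_{t\ge0}W^t$ and $\mu_x(y)=(SJR)(y,x)$. A particle leaves a conveyor node with probability $1/2$ per sweep and never returns. It therefore ends at most two sweeps there in expectation. It follows that
$$
\sum_l\mu_x(hl)\le1,\qquad\sum_{l\ne i}\mu_x(il)\le4,\qquad\sum_{l<l'}\mu_x(ll')\le2N,
$$
with all indices in $\mathsf C$. So $FR$ has entries at most $1$ and column sums at most $N$. By Lemma 4, $|E|R$ has entries $O(M^{-3})$.

The matrix $G=|D|R$ therefore has entries $O(M^{-2})$ and column sums $O(NM^{-2})$. A diagonal entry of $G^q$ is at most the largest entry of $G$ times the $(q-1)$th power of its largest column sum. For large $n$, this gives
$$
\operatorname{tr}(|E|R)=O(N^2M^{-3}),\qquad\sum_{q\ge2}\operatorname{tr}G^q=O(N^3M^{-4}). \tag{8}
$$

*Step 2: long loops.* The following claim holds for large $N$.

*Claim.* $\sum_{m\ge m_0}\operatorname{tr}(FW^{m-1})\ge N/30$.

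For $j<i$, the diagonal entry of $FW^{m-1}$ at $\{j,i\}$ is at least $\mathbb P_{\{j,i\}}(\zeta=m,\ x_m=\{h,i\})$. We bound the sum of these probabilities by comparison with independent walks.

Let $Z$ and $Z'$ be independent walks from $0$ with increments (4). By Kolmogorov's inequality, the event
$$
\Omega=\big\{|Z_t-t|\le N/100\text{ and }|Z'_t-t|\le N/100\text{ for all }t\le N\big\}
$$
has probability at least $1/2$ for large $N$. Fix an integer $i\in[2N/3,3N/4]$, and set
$$
m=\min\{t:i+Z_t>N\},\qquad j=i-Z'_m.
$$
On $\Omega$ we have $m_0\le0.24N\le m\le0.35N$ and $0.23N\le Z'_m\le0.36N$. Therefore $1\le j\le i-0.23N$, and
$$
j+Z'_t<i+Z_{t-1}\qquad(1\le t\le m). \tag{9}
$$

Consider the trajectories $j+Z'_t$ and $i+Z_t$ for $t\le m$, with $i+Z_m$ read as $h$. They start at $\{j,i\}$ and end at $\{i,h\}$. By (9), they use disjoint gates in every sweep. Their joint probability under the true two-particle dynamics is thus the same as under the independent walks.

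Distinct values of $\big((Z_t)_{t<m},(Z'_t)_{t\le m}\big)$ give distinct pairs of trajectories. Summing over the values that occur on $\Omega$ yields
$$
\sum_{j<i}\ \sum_{m\ge m_0}\mathbb P_{\{j,i\}}\big(\zeta=m,\ x_m=\{h,i\}\big)\ \ge\ \mathbb P(\Omega)\ \ge\ \tfrac12.
$$
There are at least $N/12-1$ choices of $i$, which proves the claim.

*Step 3: traces.* Expand $(W+D)^m$ into words. By cyclicity of the trace, the words with $q\ge1$ letters $D$ contribute $m/q$ times as much as those among them that begin with $D$. Hence
$$
\frac{\operatorname{tr}\widetilde Q^m}m=\frac{\operatorname{tr}W^m}m+\sum_{q\ge1}\frac1q\sum_{\substack{m_1+\dots+m_q=m\\ m_1,\dots,m_q\ge1}}\operatorname{tr}\big(DW^{m_1-1}\cdots DW^{m_q-1}\big).
$$
Sum over $m\ge m_0$. The terms with a given $q$ have total absolute value at most $\operatorname{tr}G^q$, so the series converges absolutely. By (7) and (8),
$$
\Sigma:=\sum_{m\ge m_0}\frac{\operatorname{tr}\widetilde Q^m}m=-\frac\beta{c_0}\sum_{m\ge m_0}\operatorname{tr}(FW^{m-1})+O\Big(\frac{N^2}{M^3}\Big)+O\big(N^24^{-N/5}\big).
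$$
We have $N/M=O(\delta)$ and $\beta/c_0=M^{-2}(1+O(\delta))$. For small $\delta$, the claim therefore gives
$$
-\Sigma\ \ge\ \frac N{M^2}\Big(\frac1{30}-O(\delta)\Big)-O\big(N^24^{-N/5}\big).
$$
Fix $\delta$ small enough and then take $n$ large, so that $|\Sigma|\ge N/(100M^2)$.

Suppose that $\varrho=r(\widetilde Q)\le n^{-25/N}$. Then $\varrho^{m_0}\le n^{-5}$ and $1-\varrho\ge1/n$, so
$$
|\Sigma|\le\binom N2\frac{\varrho^{m_0}}{m_0(1-\varrho)}\le\frac{3N}{n^4}.
$$
This is a contradiction for large $n$. Since $c_0\ge1$, we conclude that $r(Q_2)\ge\theta^2r(\widetilde Q)>\theta^2n^{-25/N}$. $\square$

### Appendix E. Proof of Lemma 6

We first fix notation for this appendix and the next. Let $\xi_t$ be independent Bernoulli variables with means $p_t$. Put $g_t=\pi_{e_t}^{\xi_t}\cdots\pi_{e_1}^{\xi_1}$ and $g=g_\ell$, so that $\Theta=\mathbb Eg$. The particle labelled $i$ is at $g_t(i)$ after gate $t$.

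Let $A_{>t}$ be the matrix on $\mathbb C^{\mathsf V}$ of the product of the gates after $t$, and let $K_t=A_{>t}^{\mathsf T}A_{>t}$. Each $K_t$ is symmetric and doubly stochastic, with $K_0=K$ and $K_\ell=I$.

Fix an ordered tuple $s$ of $k-1$ distinct labels, and let $\mathsf U$ be the set of the other labels. Let $B_s$ be the conditional expectation of the permutation matrix of $g$, given the paths $(g_t(s))_{t\le\ell}$. Specifying these paths amounts to specifying the coins of the gates that they touch. A conditionally independent copy $g'$ is therefore obtained by reusing $\xi_t$ when $e_t$ meets $g_{t-1}(s)$, and using a fresh coin otherwise.

For $i,j\in\mathsf U$, put
$$
K'_{ij}=\mathbb E\,(B_s^{\mathsf T}B_s)_{ij}=\mathbb P\big(g(i)=g'(j)\big).
$$
Since $g(\mathsf U)=g'(\mathsf U)$, the symmetric matrix $K'$ is doubly stochastic on $\mathsf U$.

*Claim.* $K'_{ij}\ge K_{ij}$ for all $i,j\in\mathsf U$.

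It suffices to show that $K_t(g_t(i),g'_t(j))$ is a submartingale. If the two particles move conditionally independently at gate $t$, its conditional mean is unchanged. Independence can fail only if the coin is shared and both particles are on $e_t$. In that case one endpoint is occupied by a particle of $s$ in both copies. Our two particles are then at the other endpoint, and they move together. Let $w$ be the column of $A_{>t}$ at their new position. The new conditional mean is $\mathbb E\|w\|^2$, which is at least the old value $\|\mathbb Ew\|^2$. This proves the claim.

By (6), the symmetric matrix $K'-(n^{-1}-n^{-2})\mathbf 1\mathbf 1^{\mathsf T}$ is nonnegative. Its row sums equal $1-(n-k+1)(n^{-1}-n^{-2})$, which is at most $k/n$. Consequently,
$$
\mathbb E\|B_sx\|^2\le\frac kn\|x\|^2\qquad\text{for all zero-sum $x$ supported on }\mathsf U. \tag{10}
$$

By (R2), we may realize $\mathcal V_\lambda$ by functions $f(i,s)$ on $k$-tuples of distinct nodes. Summation over $i$ is an equivariant map to functions on $(k-1)$-tuples, where $\mathcal V_\lambda$ does not occur. Hence each $f_s=f(\cdot,s)$, extended by zero on $s$, has zero sum. Moreover,
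$$
(\Theta f)_{s'}=\sum_s\mathbb E\big[1_{\{g(s)=s'\}}B_sf_s\big],\qquad\sum_s\mathbb P\big(g(s)=s'\big)=1.
$$
Apply Jensen's inequality, sum over $s'$ and use (10). This gives $\|\Theta f\|^2\le\sum_s\mathbb E\|B_sf_s\|^2\le(k/n)\|f\|^2$. $\square$

### Appendix F. Proof of Lemma 7

*Step 1: weighted collisions.* Write $\xi_t=\eta_t\chi_t$, where $\eta_t$ and $\chi_t$ are independent Bernoulli variables with means $2p_t$ and $1/2$. Let $\mathcal F_t$ be generated by these variables up to gate $t$. The pair of labels arriving at gate $t$ is $I_t=g_{t-1}^{-1}(e_t)$, which is $\mathcal F_{t-1}$-measurable.

Let $e_t=\{u,v\}$, and let $\nu_u,\nu_v$ be the corresponding columns of $A_{>t}$. These are probability vectors, so
$$
\kappa_t:=K_{t-1}(u,v)-K_t(u,v)=p_t(1-p_t)\|\nu_u-\nu_v\|^2\in[0,2p_t].
$$
The weight $w_t=\kappa_t\eta_t/(2p_t)$ lies in $[0,1]$ and has mean $\kappa_t$. For $i\ne j$, define $\widehat K_{ij}=\sum_tw_t1_{\{I_t=\{i,j\}\}}$. Then
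$$
\mathbb E[\widehat K_{ij}\mid\mathcal F_t]=\sum_{s\le t}w_s1_{\{I_s=\{i,j\}\}}+K_t\big(g_t(i),g_t(j)\big). \tag{11}
$$
Indeed, the last term keeps its conditional mean unless $I_t=\{i,j\}$, in which case it drops by $\kappa_t=\mathbb Ew_t$. The right side is thus a martingale, and its final value is $\widehat K_{ij}$ because $K_\ell=I$.

Taking $t=0$ in (11) gives $\mathbb E\widehat K_{ij}=K_{ij}$. Summing (11) over $j\ne i$, and using $w_t\le1$, gives
$$
\mathbb E\Big[\sum_{s\ge t}w_s1_{\{i\in I_s\}}\ \Big|\ \mathcal F_t\Big]\le2. \tag{12}
$$

*Step 2: reduction to a variance.* Fix $z\in\mathcal V_\lambda$, and put
$$
z_{ij}=(1-\pi_{ij})z,\qquad\Delta=\sum_{i<j}K_{ij}(1-\pi_{ij}),\qquad Y=\sum_{i<j}\widehat K_{ij}z_{ij}=\sum_tw_tz_{I_t}.
$$
Then $\mathbb EY=\Delta z$. Set $\mathcal E=\sum_{i<j}K_{ij}\|z_{ij}\|^2=2\langle z,\Delta z\rangle$.

On the event $\{I_t=\{i,j\},\ \eta_t=1\}$, flipping the fair coin $\chi_t$ replaces $g$ by $g\pi_{ij}$ and leaves $w_t$ and $I_t$ unchanged. Since $\pi_{ij}z_{ij}=-z_{ij}$, each term $w_t\,gz_{I_t}$ has mean zero. Thus $\mathbb E[gY]=0$, and
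$$
\|\Theta\Delta z\|^2=\big\|\mathbb E[g(Y-\mathbb EY)]\big\|^2\le\mathbb E\|Y-\mathbb EY\|^2. \tag{13}
$$

*Step 3: the variance bound.* Let $Y_i=\sum_{j\ne i}\widehat K_{ij}z_{ij}$, and write $d_t=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. By (11), $d_t\widehat K_{ij}$ vanishes when $I_t$ is disjoint from $\{i,j\}$, and it equals $w_t-\kappa_t$ when $I_t=\{i,j\}$. On the latter event we therefore have
$$
d_tY=d_tY_i+d_tY_j-(w_t-\kappa_t)z_{ij}.
$$
Orthogonality of martingale increments and $\operatorname{Var}w_t\le\kappa_t$ imply
$$
\mathbb E\|Y-\mathbb EY\|^2\le3\sum_i\mathbb E\|Y_i\|^2+3\mathcal E. \tag{14}
$$

We bound $Y_i$ by the standard argument for the martingale Carleson embedding. Fix $i$, and set
$$
\omega_t=w_t1_{\{i\in I_t\}},\qquad X=\sum_t\omega_t\|z_{I_t}\|,\qquad X_t^*=\max_{1\le s\le t}\mathbb E[X\mid\mathcal F_s],
$$
with $X_0^*=0$. Note that $\|Y_i\|\le X$. Summation by parts, (12) and Doob's inequality give
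$$
\mathbb E\sum_t\omega_t(X_t^*)^2=\mathbb E\sum_s\big((X_s^*)^2-(X_{s-1}^*)^2\big)\sum_{t\ge s}\omega_t\le2\,\mathbb E(X_\ell^*)^2\le8\,\mathbb EX^2.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb EX^2=\mathbb E\sum_t\omega_t\|z_{I_t}\|\,\mathbb E[X\mid\mathcal F_t]\le\Big(\sum_{j\ne i}K_{ij}\|z_{ij}\|^2\Big)^{1/2}\big(8\,\mathbb EX^2\big)^{1/2}.
$$
Hence $\mathbb E\|Y_i\|^2\le8\sum_{j\ne i}K_{ij}\|z_{ij}\|^2$, and the sum over $i$ is at most $16\mathcal E$. With (13) and (14), we obtain
$$
\|\Theta\Delta z\|^2\le51\,\mathcal E=102\,\langle z,\Delta z\rangle.
$$

Finally, (6) gives $K_{ij}\ge1/(2n)$, so $\Delta\ge k/4$ on $\mathcal V_\lambda$ by (1). Taking $z=\Delta^{-1}y$ yields $\|\Theta y\|^2\le408\|y\|^2/k$. $\square$

### Appendix G. Proof of Theorem 2

We may assume $x=\gamma_sT>0$. Let $q=\lceil5/x\rceil$, which is at most $6/\min\{x,1\}$. By Lemma 1, $B=\Phi_{(n-1,1)}^q$ is a contraction of dimension $n-1$ with $r(B)\le e^{-5}$.

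In a Schur basis, $B$ is the sum of a diagonal matrix of norm at most $e^{-5}$ and a strictly triangular matrix of norm at most $2$. In the expansion of $B^{2n}$, every word with at least $n-1$ strictly triangular factors vanishes. Therefore
$$
\|B^{2n}\|\le4^n\,2^n\,e^{-5n}<1/n.
$$
For $\Theta=\Phi^{2nq}$, it follows that $\|K-\mathbf 1\mathbf 1^{\mathsf T}/n\|<1/n^2$. So (6) holds with strict inequality.

For $s>0$, we have $e^{-s(1-\pi_{jk})}=1-p+p\pi_{jk}$ with $p=(1-e^{-2s})/2\in(0,1/2)$. By the Lie product formula, $\Theta$ is a limit of lazy products, and these eventually satisfy (6). Lemmas 6 and 7 pass to the limit. Since $1\le k\le n-1$ for $\lambda\ne(n)$, they give
$$
\max_{\lambda\ne(n)}\|\Theta_\lambda\|^2\le\min\Big\{1-\frac1n,\ \sqrt{\frac{408}n}\Big\}\le n^{-2c}\qquad(n\ge2)
$$
for an absolute constant $c>0$. Lemma 1 now gives $e^{-2nq\gamma_cT}\le n^{-c}$. Thus
$$
\gamma_cT\ge\frac{c\log n}{2nq}\ge\frac c{12}\,\frac{\log n}n\,\min\{\gamma_sT,1\},
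$$
which completes the proof. $\square$
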